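# Exact MaxRank computation in nearly quadratic bit complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two deterministic algorithms that solve exactly the ergodic control problem defining MaxRank, a link spam detection method. Fercoq proved that this problem is solvable in polynomial time. Consider a graph with $n$ pages and total size $m$, with numerical data of logarithmic length. For a fixed damping factor, we compute an optimal strategy, the bias vector and the MaxRank vector in $\tilde O(mn)$ bit operations. This gains a factor $n$ over value iteration. On sparse graphs it is optimal up to logarithmic factors, because the bias vector may have $\Omega(n^2)$ bits. For a damping factor close to 1 and bounded out-degrees, we need $\tilde O(n^3)$ bit operations, whereas the best earlier bounds known to us are of order $n^{\omega+1}$ arithmetic operations. Both algorithms produce the solution one digit at a time and carry only short numbers from one digit to the next.

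## 1 Introduction

A search engine that sorts pages by PageRank [BP98] rewards incoming hyperlinks, and spammers create hyperlinks in order to collect this reward. Fercoq [Fer12] proposed to let the engine choose which hyperlinks to ignore. In his model, a surfer pays for visiting known spam pages and for discarding hyperlinks, and minimizes the long-run average cost. The resulting invariant measure is the MaxRank vector, and the bias vector serves as a spam score.

The surfer has exponentially many actions on each page. Building on work on PageRank optimization [CJB09, FABG10], Fercoq showed that the problem can nevertheless be solved exactly in polynomial time [Fer12, Proposition 2]. The proof uses linear programming with separation oracles and gives no exponent. He also gave a value iteration algorithm for approximate solutions.

Exact solutions are fractions with about $n$ digits, and this governs the bounds now available. In the following comparison, all data have $O(\log n)$ bits and $m$ is the number of pages plus the number of hyperlinks.

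For a fixed damping factor, value iteration determines the solution after $\tilde O(n)$ iterations, by the argument of Tseng [Tse90]. It works on numbers of $\tilde O(n)$ bits, so it costs $\tilde O(mn^2)$ bit operations. Policy iteration is strongly polynomial for a fixed discount [Ye11, HMZ13], and this has been extended to several implicit action sets [A+26, ZY26]. The fastest strongly polynomial algorithms we know at fixed discount, for explicit processes with $n$ states, are those of Graur, Sidford and Tu [GST26]. Their bounds are at least $n^{\omega+1}$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. With $\omega\le 9/4$ [Ope26a], this is $n^{3.25}$.

For an arbitrary damping factor, one may use linear programming in matrix multiplication time [CLS19]. Asking for $n$ digits again leads to at least $n^{\omega+1}$ arithmetic operations. Linear programming is now also known to be strongly polynomial [Ope26b], with exponent 50 in [LTF26]. Hence the strong polynomiality of MaxRank is already settled.

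In this paper, we improve these running times in the bit model, which is the model of Fercoq's result. Suppose that the damping factor $\alpha\in(0,1)$ has a denominator of $b$ bits and that the costs are integers of $L$ bits. Let $D_i$ be the out-degree of page $i$. We solve the problem exactly in

$$\tilde O\Big(\frac{m\,b\,(nb+L)}{1-\alpha}\Big)$$

bit operations (Proposition 5), and also in

$$\tilde O\big(M^3(b+L)^2\big),\qquad M=n+\sum_i D_i^2,$$

bit operations (Proposition 6). The second bound comes from a general result: a class of linear programs with $p$ variables can be solved exactly with $\tilde O(p)$ Newton steps in total, on iterates of logarithmic length (Proposition 4). The usual path-following bound is $\tilde O(p^{3/2})$ steps at this accuracy.

The first algorithm combines on-line arithmetic [Erc77, TE77] with the elimination of suboptimal actions [Mac67]. For linear systems, exact solution from short residuals is due to Dixon [Dix82] and Wan [Wan06]. The second algorithm uses iterative refinement [GSW16], the detection of zero variables from large reduced costs [Tar86, Ye05], and a variant of the primal-dual potential of [TY90]. Its linear systems are solved by a device of Kelner [Kel26]. The new point there is that truncating the reduced costs lets one bounded potential pay for the Newton steps of all the digits together.

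As an example, take $\alpha=0.85$ and bounded degrees. The cost drops from $\tilde O(n^3)$ to $\tilde O(n^2)$ bit operations, which matches the length of the answer (Proposition 7). Our algorithms are not strongly polynomial, and we do not claim that the second bound is optimal.

## 2 The MaxRank problem

We first recall the model of [Fer12]. The pages are numbered by $[n]$. Page $i$ points to a set $\mathcal F_i$ of $D_i$ pages and has an a priori cost $c'_i$. We are also given a penalty $\gamma>0$, an integer $N\in[n]$, and a damping factor $\alpha=a/q\in(0,1)$ in lowest terms. We put $b=\lceil\log_2q\rceil$. The problem is homogeneous in $(c',\gamma)$, so we clear denominators and assume that these are integers of absolute value less than $2^L$.

On page $i$, the surfer keeps a set $J\subseteq\mathcal F_i$ of hyperlinks and chooses a set $I$ of $N$ pages. This costs $c'_i+\gamma(D_i-|J|)/D_i$. With probability $\alpha$, the next page is uniform in $J$, or in $I$ if $J=\emptyset$. With probability $1-\alpha$, it is uniform in $I$. When $D_i=0$ we count a penalty $\gamma$, as in Algorithm 1 of [Fer12]. Any other convention amounts to changing $c'_i$.

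Let $\mu_d(v;F)$ be the mean of the $d$ smallest numbers among $(v_j)_{j\in F}$. The dynamic programming operator is

$$T_i(v)=c'_i+\min\Big\{\gamma+\alpha\mu_N(v;[n]),\ \min_{1\le d\le D_i}\Big(\gamma\frac{D_i-d}{D_i}+\alpha\mu_d(v;\mathcal F_i)\Big)\Big\}.\tag{1}$$

We use the following facts [Fer12, Propositions 3 and 4]. The map $T$ is an $\alpha$-contraction in the sup norm. Its fixed point $v$ is a bias vector, and the optimal average cost is $\lambda=(1-\alpha)\mu_N(v;[n])$. An optimal strategy takes for $I$ a set of $N$ pages of smallest bias, and for $J_i$ a set attaining the minimum in (1).

For such a strategy, let $z$ be the uniform row vector on $I$. Let $S$ be the stochastic matrix whose row $i$ is uniform on $J_i$, or equal to $z$ if $J_i=\emptyset$. Let $\tilde c$ be the vector of costs, penalties included. The bias and the MaxRank vector $\pi$ satisfy

$$v=\tilde c+\alpha Sv,\qquad \pi=\alpha\pi S+(1-\alpha)z.\tag{2}$$

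By *solving the problem exactly*, we mean computing such a strategy together with $\lambda$, $v$ and $\pi$, written as fractions.

We count bit operations on a random access machine with logarithmic cost. The notation $\tilde O(X)$ means $X(\log X)^{O(1)}$, and $\log$ is the natural logarithm. We rely on two standard results.

- Products, quotients and greatest common divisors of integers take quasi-linear time. So does the recovery of a fraction with denominator at most $Q$ from an approximation with error less than $1/(2Q^2)$. So does the recovery of a fraction with numerator and denominator at most $Q$ in absolute value from its residue modulo an integer that exceeds $2Q^2$ and is prime to the denominator [Sch71, PW04].
- A nonsingular integer linear system of order $r$, with entries of $w$ bits, can be solved exactly and deterministically in $\tilde O(r^3w)$ bit operations [BLS19].

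**Proposition 1.** *Let $Q=qn^3(2qn^2)^n$. Each of $v$ and $\pi$ has a common denominator at most $Q$. Two terms of the minimum defining $T_i(v)$ are either equal or at distance at least $1/Q$.*

*Proof.* Let $d_i=|J_i|$, or $d_i=N$ if $J_i=\emptyset$. Let $\Omega$ be the diagonal matrix with entries $qd_i\max(D_i,1)$. Then $Y=\Omega(\mathrm{Id}-\alpha S)$ and $\Omega\tilde c$ are integral. The rows of $Y$ have $\ell_1$ norm at most $2qn^2$, so $0<|\det Y|\le(2qn^2)^n$.

By (2), $v=Y^{-1}\Omega\tilde c$ and $\pi=(1-\alpha)zY^{-1}\Omega$. Hence $|\det Y|$ and $qN|\det Y|$ are common denominators of $v$ and $\pi$. Two terms of (1) that use means of $d$ and $d'$ numbers have the common denominator $qdd'D_i|\det Y|\le Q$. ∎

## 3 Value iteration on short integers

In this section, we show that each further digit of the fixed point of a piecewise affine contraction can be obtained at the same cost as the first one.

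**Definition 1.** A *circuit* is an acyclic network whose sources are $n$ inputs and some integer constants. Each gate adds two wires, multiplies a wire by a fixed rational number, or is a *comparator*, which returns the minimum and the maximum of two wires. A wire may feed several gates, and $n$ wires are designated as outputs. The *size* is the number of sources and gates.

The *weight* of a source is 1, and the weight of a sum is the sum of the two weights. Multiplying a wire of weight $w$ by $\theta$ gives weight $|\theta|w+1$. Both outputs of a comparator get the larger of the two input weights.

**Proposition 2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be computed by a circuit of size $\sigma$ whose constants have absolute value less than $2^L$. Let the integer $K$ bound the weights, and the absolute values of the numerators and denominators of the multipliers. Assume that $F$ is an $\alpha$-contraction in the sup norm or in the $\ell_1$ norm, with fixed point $v$. Put*

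$$\tau=\lceil 2/(1-\alpha)\rceil,\qquad E=2nK^2\tau.$$

*For every $k\ge1$, one can compute in $\tilde O(\sigma\tau(L+k)\log E)$ bit operations:*

1. *a vector within $E2^{-k}$ of $v$ in the sup norm;*
2. *an ordering of the two inputs of each comparator, which is correct whenever their values at $v$ differ by more than $2E2^{-k}$.*

*Item 2 alone needs $O(\sigma\log(\sigma E(L+k)))$ bits of memory besides the constants.*

*Proof.* We first describe an iteration on long integers, and then simulate it on short ones.

*The reference iteration.* To evaluate the circuit *at precision $h\in\mathbb Z$* on an integer vector $V$, replace each constant $c$ by $\lfloor2^hc\rfloor$ and round each product down. Without rounding, the result would be $F_h(V)=2^hF(2^{-h}V)$. This map is an $\alpha$-contraction with fixed point $2^hv$.

By induction along the circuit, if the inputs carry errors at most $e\ge1$, then a wire of weight $w$ carries an error at most $we$, rounding included. In particular, the rounded evaluation is within $nK$ of $F_h(V)$ in the norm of contraction, which we denote by $\|\cdot\|$.

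Step $t\ge1$ is an evaluation at precision $h_t=-L+\lfloor(t-1)/\tau\rfloor$. Put $\beta_1=1$ and $\beta_t=2^{h_t-h_{t-1}}\in\{1,2\}$ for $t\ge2$. The input $V_1$ is zero, and $V_t$ is $\beta_t$ times the output of step $t-1$. With $e_0=nK\tau$, we claim that

$$\|V_t-2^{h_t}v\|\le2e_0\qquad(t\ge1).$$

This holds for $t=1$, since $\|F(0)\|\le nK2^L$ gives $\|v\|\le2^Le_0/2$. It persists while the precision is unchanged, since $2\alpha e_0+nK\le2e_0$. After $\tau$ steps at one precision, the output error is at most

$$2\alpha^\tau e_0+\frac{nK}{1-\alpha}\le e_0,$$

because $\alpha^\tau\le1/4$. So the claim also survives the multiplication by 2.

Let $U_t$ be the integer on a wire at step $t$, and let $u$ be the exact value of this wire at $v$. We have shown that

$$|U_t-2^{h_t}u|\le E.\tag{3}$$

At the first step with $h_t=k$, this yields both items.

*The simulation.* Set $U_0=0$ on every wire and $\Delta_t=U_t-\beta_tU_{t-1}$. We have $|\Delta_1|\le K$, and $|\Delta_t|\le3E$ for $t\ge2$ by (3). We compute only these increments, in the order of the circuit. Primes refer to the inputs of a gate.

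- The increment of an input is $0$ at step 1. Afterwards, it is $\beta_t$ times the increment of the corresponding output at step $t-1$.
- The increment of a constant is $0$ or $-1$ at step 1. Afterwards, it is $0$ if $\beta_t=1$. If $\beta_t=2$, it is the next binary digit of the constant in two's complement, padded with zeros.
- The increment of a sum is $\Delta'_t+\Delta''_t$.
- A product by $r/s$, with $s>0$, stores the remainder $\rho_t=rU'_t-sU_t\in[0,s)$. The quotient and remainder of $\beta_t\rho_{t-1}+r\Delta'_t$ by $s$ are $\Delta_t$ and $\rho_t$.
- A comparator stores $G_t=U'_t-U''_t=\beta_tG_{t-1}+\Delta'_t-\Delta''_t$. The increment of its minimum is
$$\min\big(\Delta'_t+\beta_t\max(G_{t-1},0),\ \Delta''_t+\beta_t\max(-G_{t-1},0)\big).$$
The increments of its two outputs add up to $\Delta'_t+\Delta''_t$.

Only the numbers $G_t$ can grow. Suppose that $|G_t|>4E$ at some step. By (3), $u'-u''$ has the sign of $G_t$, and $2^{h_t}|u'-u''|>2E$. Since the precision never decreases, (3) shows that $G_{t'}$ has the same sign for all $t'\ge t$. From then on, the comparator stores only this sign and passes each increment to the corresponding output.

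The simulation is thus exact. Each of its $O(\tau(L+k))$ steps takes $O(\sigma)$ operations on integers of $O(\log E)$ bits. The final signs give item 2. For item 1, an output wire has the final value $\sum_t2^{k-h_t}\Delta_t$. We add the increments of equal precision, and then assemble the $O(L+k)$ resulting terms by divide and conquer, in quasi-linear time. ∎

## 4 Well-separated linear programs

To remove the factor $1/(1-\alpha)$, we turn to linear programming. Consider

$$\min\{c\cdot x: x\in P\},\qquad P=\{x\in\mathbb R^p: Ax=f,\ x\ge0\},\tag{4}$$

where $A$ and $f$ are integral and $P$ is nonempty and bounded. We assume that $A$ has no zero row or column, and we let $\nu\ge p$ be its number of nonzero entries.

**Definition 2.** Let $W\ge\max(\nu,2^{10})$ be a power of two. The program (4) is *$W$-separated* if:

- (a) the entries of $A$ and $f$ have absolute value at most $W$, and each $c_j$ is a positive fraction with numerator and denominator at most $W$;
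- (b) every coordinate of every vertex of $P$ belongs to $\{0\}\cup[1/W,W]$;
- (c) every $x\ge0$ is within $\ell_1$ distance $W\|Ax-f\|_2$ of $P$.

No such condition is imposed on the reduced costs, which may be exponentially small.

The next proposition is not new. It is Dixon's lifting [Dix82], with Kelner's observation [Kel26] that a matrix congruent to the identity needs no modular inversion. We include the proof of the form we use.

**Proposition 3.** *Let $B\ge W$ be a power of two, $C$ an integer $p\times p$ matrix and $g\in\mathbb Q^p$. Assume that $B$, the entries of $C$, and the numerators and denominators of $g$ are bounded by $W^{O(1)}$. Assume that $C$ can be applied to a vector of $O(\log W)$-bit integers in $\tilde O(\nu\log W)$ bit operations. Then $(\mathrm{Id}+BC)^{-1}g$ can be computed exactly in $\tilde O(p\nu\log W)$ bit operations.*

*Proof.* Clear the denominators of $g$, so that its entries are integers bounded by $W^{O(p)}$. The determinant of $\mathrm{Id}+BC$ is 1 modulo $B$. By Cramer's rule, the solution has odd denominators, and its numerators and denominators are bounded by $W^{O(p)}$. It can therefore be recovered from its residue modulo $B^\ell$ for some $\ell=O(p)$.

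Let $g_0,\dots,g_{\ell-1}$ be the vectors of base $B$ digits of $g\bmod B^\ell$. Starting from $r_0=0$, set

$$\zeta_t=(r_t+g_t)\bmod B,\qquad r_{t+1}=(r_t+g_t-\zeta_t)/B-C\zeta_t.$$

The entries of $r_t$ stay bounded by $W^{O(1)}$. By induction,

$$\sum_{t<\ell}B^tg_t-(\mathrm{Id}+BC)\sum_{t<\ell}B^t\zeta_t=B^\ell r_\ell.$$

Thus $\ell$ products by $C$ give the required residue. The $p$ reconstructions cost $\tilde O(p^2\log W)$ in total. ∎

Algorithm 1 maintains a positive, almost feasible point $x$ and a positive cost vector $s$. When $x$ is nearly central for $s$, it replaces $s$ by twice its reduced cost and truncates the large entries. Its parameters are

$$\Theta=W^3,\qquad R=W^{12},\qquad \delta=W^{-16},\qquad r^*=(5p+8)\log_2W.$$

**Algorithm 1: Identification of the optimal face**

1. Round a given point of $P$ up to positive multiples of $\delta$, and call the result $x$. Set $s=c/W^2$ and $Z=\emptyset$.
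2. Repeat lines 3 to 5 until $r^*$ doubling steps have been made, then return $Z$.
3. Set $h_j=\delta^2+\delta\lceil\delta^{-1}x_j^{-2}\rceil$ and
$$H=\operatorname{diag}(h)+RA^TA,\qquad g=s-(1/x_j)_j+RA^T(Ax-f).$$
Compute $\xi=-H^{-1}g$ and $\eta^2=\xi^TH\xi$.
4. *Newton step, if $\eta>1/8$.* Take a power of two $\theta$ with $1/32<\theta\eta\le1/16$. Replace $x$ by $x+\theta\xi$, rounded up to multiples of $\delta$.
5. *Doubling step, if $\eta\le1/8$.* Round $y=R(f-A(x+\xi))$ to a vector $\tilde y$ of multiples of $\delta$, and set $\hat s=s-A^T\tilde y$. Add to $Z$ every $j$ with $2\hat s_j>\Theta$. Replace each $s_j$ by $\min(2\hat s_j,\Theta)$.

**Proposition 4.** *Given a $W$-separated program and a point of $P$, Algorithm 1 returns a set $Z$ such that the optimal face is*

$$\{x\in P:x_j=0\text{ for all }j\in Z\}.$$

*It solves $O(p\log W)$ linear systems. After the initial rounding, it takes $\tilde O(p^2\nu\log^2W)$ bit operations.*

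*Proof.* For $x>0$ and $0<s\le\Theta$, define

$$\Phi(x,s)=\sum_{j=1}^p\big(s_jx_j-\log x_j-2\log s_j+\log\Theta\big)+\frac R2\|Ax-f\|_2^2.$$

Each summand equals $s_jx_j-\log(s_jx_j)+\log(\Theta/s_j)$, so it is positive. The vector $g$ is the gradient of $\Phi$ in $x$. We shall use repeatedly that $A$ and $A^T$ send a vector of sup norm at most $\delta$ to a vector of $\ell_1$ norm at most $W^2\delta$.

Initially, $s_jx_j\le2$, $x_j\ge W^{-16}$ and $s_j\ge W^{-3}$, and the quadratic term is at most 1. Hence $\Phi\le2p+1+25p\log W$. We show by induction that a Newton step lowers $\Phi$ by at least $2^{-10}$, and that a doubling step keeps $s$ positive and raises $\Phi$ by at most $1/8$. As long as this holds, $\Phi\le28p\log W\le W^2/2$. With (b) and (c), this gives

$$\|Ax-f\|_2\le W^{-5},\qquad x_j\le2W,\qquad x_j^{-2}\le h_j\le2x_j^{-2}.\tag{5}$$

*Newton steps.* We have $|\theta\xi_j/x_j|\le\theta\eta\le1/16$ and $\theta\le1/2$. Moreover, $g\cdot\xi=-\eta^2$, and $u-\log(1+u)\le u^2$ for $|u|\le1/2$. Therefore

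$$\Phi(x+\theta\xi,s)-\Phi(x,s)\le-\theta\eta^2+\theta^2\eta^2\le-\theta\eta^2/2\le-2^{-9}.$$

In particular, the first inequality of (5) also holds at $x+\theta\xi$. Rounding up can only lower the terms $-\log x_j$. It raises the other terms by at most $p\Theta\delta+2RW^2\delta\le2^{-10}$.

*Doubling steps.* The equation $H\xi=-g$ reads

$$(s-A^Ty)_j=1/x_j-h_j\xi_j.$$

By (5), $\sum_j(x_jh_j\xi_j)^2\le2\eta^2\le1/32$. Put $u_j=x_j\hat s_j-1$. Taking the rounding of $y$ into account, we get

$$\|u\|_2\le32^{-1/2}+2W^3\delta\le1/4.$$

Hence $\hat s>0$.

The terms of $\Phi$ that depend on $s_j$ form the convex function $\chi(t)=tx_j-2\log t$. Its minimum over $t>0$ is at $2/x_j$, and its minimum over $(0,\Theta]$ is at $t_j=\min(2/x_j,\Theta)$. Let $s'_j=\min(2\hat s_j,\Theta)$. Either $s'_j=t_j$, or both numbers lie between $2\hat s_j$ and $2/x_j$, where $\chi$ is monotone. Since the old value $s_j$ belongs to $(0,\Theta]$,

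$$\chi(s'_j)-\chi(s_j)\le\chi(s'_j)-\chi(t_j)\le\chi(2\hat s_j)-\chi(2/x_j)=2\big(u_j-\log(1+u_j)\big)\le2u_j^2.$$

Summing over $j$, we see that $\Phi$ rises by at most $1/8$. This completes the induction. As $\Phi$ is positive, the total number of steps is $O(p\log W)$.

*Preservation of the optimal vertices.* Consider a doubling step and put $x^+=x+\xi$. Then $0<x^+\le9x/8$ and

$$\|Ax^+-f\|_2\le W^{-5}+\eta R^{-1/2}\le2W^{-5}.$$

By (c), some $\bar x\in P$ satisfies $\|\bar x-x^+\|_1\le2W^{-4}$. Since $A(\bar x-x^+)=y/R$,

$$(s-A^Ty)\cdot\bar x=(s-A^Ty)\cdot x^++s\cdot(\bar x-x^+)-\frac{\|y\|_2^2}R\le\frac54\cdot\frac98\,p+\frac2W.$$

Rounding $y$ changes the left side by at most $W^3\delta$. Hence the minima of $2\hat s$ and of $s'\le2\hat s$ over $P$ are at most $4p$.

The costs $s$ and $\hat s$ differ by a constant on $P$, so $s$ and $2\hat s$ have the same optimal vertices. Consider a vertex that is nonzero at some $j$ with $2\hat s_j>\Theta$. By (b), its cost is at least $\Theta/W>4p$ for both $2\hat s$ and $s'$, so it is optimal for neither. On all other vertices, these two costs agree. By induction, $s$ always has the same optimal vertices as $c$, and these vertices vanish on $Z$.

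*Exactness.* Let $P_Z$ be the face of $P$ on which the coordinates in the final set $Z$ vanish. Truncation has no effect on this face. Hence $s\cdot x-2^{r^*}W^{-2}c\cdot x$ is constant on $P_Z$ for the final $s$.

By Cramer's rule, each vertex has a common denominator at most $W^{2p}$. The vector $c$ has a common denominator at most $W^p$. So a nonoptimal vertex exceeds the optimal value of (4) by at least $W^{-5p}$. If such a vertex belonged to $P_Z$, its cost for $s$ would be at least $2^{r^*}W^{-5p-2}=W^6$. But every vertex has cost at most $p\Theta W\le W^5$. Thus $P_Z$ is the optimal face.

*Bit complexity.* Each $x_j$ is a multiple of $\delta$ in $[\delta,2W]$. Each $s_j$ is at most $\Theta$ and is a multiple of $\delta$ divided by the denominator of $c_j$. So the iterates have $O(\log W)$ bits per coordinate. Furthermore,

$$\delta^{-2}H=\mathrm{Id}+\delta^{-1}C,\qquad C=\operatorname{diag}\big(\lceil\delta^{-1}x_j^{-2}\rceil\big)+\delta^{-1}RA^TA.$$

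Proposition 3 gives $\xi$ in $\tilde O(p\nu\log W)$ bit operations. The vector $\xi$ has a common denominator of $O(p\log W)$ bits, and the rest of the step takes $O(\nu)$ operations on numbers of that length. ∎

## 5 The exact MaxRank algorithms

We now apply the two preceding sections to the operator (1). The first result holds for all degrees and is intended for the usual damping factors.

**Proposition 5.** *The MaxRank problem can be solved exactly by a deterministic algorithm in*

$$\tilde O\Big(\frac{m\,b\,(nb+L)}{1-\alpha}\Big)$$

*bit operations. An optimal strategy alone can be found within the same time, using $\tilde O(m(b+\log L))$ bits of memory besides the input.*

*Proof.* We write $T$ as a circuit. Batcher's network sorts $D$ wires with $O(D\log^2D)$ comparators [Bat68]. We use one network for all the inputs, and one for each family $(v_j)_{j\in\mathcal F_i}$. We form the partial sums of the sorted wires, multiply them by $\alpha/N$ or $\alpha/d$, and add the penalties, which are rational multiples of the constant $\gamma$. Further comparators take the minimum in (1), and we then add $c'_i$. The teleportation term is computed once and shared by all pages.

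This circuit has size $\tilde O(m)$. A sorted wire has weight 1. A sum of $d$ sorted wires has weight $d\le n$, and its product by $\alpha/d$ has weight at most 2. The remaining wires have weight at most 5. We may therefore take $K=5qn$ in Proposition 2. Since $\tau\le2q$, we have $\log E=O(b+\log n)$.

Choose $k=O(n(b+\log n))$ such that $2^k>4EQ^2$. By Proposition 1, the values at $v$ of the two inputs of any comparator are equal or at distance at least $1/Q$. Hence every ordering returned by Proposition 2 is valid at $v$. Sending page numbers through the networks according to these orderings sorts the pages by their exact bias. The other comparators identify a minimizing term in (1). This gives $I$ and the sets $J_i$, within the stated memory.

Proposition 2 also approximates $v$ within $1/(4Q^2)$. We recover its coordinates exactly, and then $\lambda$, in $\tilde O(n(nb+L))$ bit operations.

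It remains to compute $\pi$. The map $\pi\mapsto\alpha\pi S+(1-\alpha)z$ is an $\alpha$-contraction in the $\ell_1$ norm. It has a circuit of size $O(m)$, in which the contributions of the pages with $J_i=\emptyset$ are added once and shared by the pages of $I$. The same value of $K$ is valid. Propositions 1 and 2 give $\pi$ exactly within the same bound. ∎

The next result depends on the damping factor only through its length.

**Proposition 6.** *Let $M=n+\sum_iD_i^2$. The MaxRank problem can be solved exactly by a deterministic algorithm in $\tilde O(M^3(b+L)^2)$ bit operations.*

*Proof.* As in [Fer12, Proposition 1], we separate the choice of the number of hyperlinks from the choice of the hyperlinks themselves. We introduce a process whose states are the pages, the *options* $(i,d)$ with $1\le d\le D_i$, and one teleportation option $o$. In state $u$, one pays $\kappa_u$ and selects $d_u$ elements of a list $F_u$. With probability $\alpha_u$, the process moves to a uniformly chosen selected element. Otherwise it stops.

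| state $u$ | $F_u$ | $d_u$ | $\kappa_u$ | $\alpha_u$ |
|---|---|---|---|---|
| page $i$ | $\{o,(i,1),\dots,(i,D_i)\}$ | $1$ | $c'_i$ | $1$ |
| $(i,d)$ | $\mathcal F_i$ | $d$ | $\gamma(D_i-d)/D_i$ | $\alpha$ |
| $o$ | $[n]$ | $N$ | $\gamma$ | $\alpha$ |

Pages and options alternate, so the expected duration is at most $2/(1-\alpha)\le2q$ under any selection. The optimal total costs satisfy

$$V_u=\kappa_u+\alpha_u\mu_{d_u}(V;F_u).$$

Eliminating the options gives $v=T(v)$. A selection that attains the minimum in every state therefore gives an optimal MaxRank strategy, with $I$ the set selected at $o$. The law of the duration does not depend on the selection. We may thus add $2^L$ to every $\kappa_u$, which makes these costs positive.

Consider nonnegative variables $t_u$, $x_{uj}$ and $\bar x_{uj}$, for $j\in F_u$, subject to

$$x_{uj}+\bar x_{uj}=t_u,\qquad \sum_{j\in F_u}x_{uj}=d_ut_u,\qquad d_ut_u-\sum_{u':\,u\in F_{u'}}\alpha_{u'}x_{u'u}=1.\tag{6}$$

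Multiplying the last family by $q$ makes the system integral. It has $O(M)$ variables and $O(M)$ nonzero coefficients. Give every variable of state $u$ the positive cost $\kappa_ud_u/(|F_u|+1)$. By the first family of equations, the objective equals $\sum_u\kappa_ud_ut_u$.

We check that this program is $W$-separated for some $W=(qn2^L)^{O(1)}$. Condition (a) holds by construction.

*Condition (b).* At a feasible point, $t_u>0$, and $(x_{uj}/t_u)_j$ belongs to

$$\mathcal H_u=\Big\{w\in[0,1]^{F_u}:\sum_jw_j=d_u\Big\}.$$

This polytope is the convex hull of the indicator vectors of the subsets of size $d_u$. Hence the feasible set is the linear image of the polytope of state-action occupation measures of the process, started with unit mass in every state. In particular, it is nonempty and bounded.

The occupation polytope has one equation per state, and every state has positive mass. So each of its vertices uses exactly one action per state. Every vertex of (6) thus comes from a deterministic selection. At such a point, $x_{uj},\bar x_{uj}\in\{0,t_u\}$ and $1/n\le t_u\le2q(m+1)$.

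*Condition (c).* Suppose that a nonnegative point violates each equation of (6) by at most $\varepsilon$. Keep the numbers $t_u$. Truncate each $x_{uj}$ to $[0,t_u]$, adjust these numbers within that interval until their sum is $d_ut_u$, and set $\bar x_{uj}=t_u-x_{uj}$. This moves the point by $O(M\varepsilon)$ in $\ell_1$ norm. The first two families now hold, and the total error in the third is $O(M\varepsilon)$.

Write $x_{uj}=t_uw_{uj}$ with $w_u\in\mathcal H_u$, chosen arbitrarily if $t_u=0$. Let $\Pi$ be the substochastic matrix with entries $\alpha_uw_{uj}/d_u$. The row vector $\phi=(d_ut_u)_u$ satisfies

$$\|\phi(\mathrm{Id}-\Pi)-\mathbf 1\|_1=O(M\varepsilon).$$

The matrix $(\mathrm{Id}-\Pi)^{-1}$ is nonnegative, with row sums at most $2q$. So $\phi$ is within $O(qM\varepsilon)$ of $\phi'=\mathbf 1(\mathrm{Id}-\Pi)^{-1}$. Replacing $t_u$ by $\phi'_u/d_u$, with the same $w$, gives a feasible point at $\ell_1$ distance $O(qnM\varepsilon)$ from the original one.

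*The algorithm.* We obtain a feasible point by fixing any selection and solving a linear system of order $m+1=O(M)$. Proposition 4 then returns $Z$ in $\tilde O(M^3(b+L)^2)$ bit operations.

In each state $u$, select $d_u$ elements of $F_u$, including every $j$ with $\bar x_{uj}\in Z$ and excluding every $j$ with $x_{uj}\in Z$. This is possible because an optimal vertex does so. No variable $t_u$ belongs to $Z$, since these variables are positive at all feasible points. The point of (6) defined by our selection therefore vanishes on $Z$, and it is optimal.

Its objective is the sum, over all initial states $u$, of the expected total cost of the selection. Each term is at least $V_u$, and the optimal sum is $\sum_uV_u$. Hence equality holds in every state, and the selection attains all the minima. Finally, we solve the two systems (2), with the original costs, in $\tilde O(n^3(b+L))$ bit operations, and deduce $\lambda$. ∎

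## 6 Size of the exact solution

For fixed $\alpha$, $m=O(n)$ and $L=O(n)$, Proposition 5 gives $\tilde O(n^2)$ bit operations. The following example shows that the exponent cannot be lowered, whichever additive normalization of the bias is used.

**Proposition 7.** *For every rational $\alpha=a/q\in(0,1)$ in lowest terms and every $n\ge2$, there is an instance with out-degrees 1, a priori costs in $\{0,1\}$ and $\gamma=q$ that has the following property. For every rational $t$, the denominators of the numbers $v_i+t$ have at least $\lfloor n/2\rfloor(n-1)\log_2q$ bits in total.*

*Proof.* Number the pages from $0$ to $n-1$, and let page $i$ point to page $i-1$ modulo $n$. Let page 0 have cost 1 and the other pages have cost 0. The value of $N$ is arbitrary.

The vector $v_i=\alpha^i/(1-\alpha^n)$ satisfies $v_i=c'_i+\alpha v_{i-1}$. Keeping the hyperlink contributes $\alpha v_{i-1}\le\alpha/(1-\alpha)<q$ to the minimum in (1), while removing it contributes at least $\gamma=q$. So $v$ is the fixed point of $T$.

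For $1\le i\le n-1$,

$$v_{i-1}-v_i=\frac{a^{i-1}q^{n-i}}{\Sigma},\qquad \Sigma=\sum_{j=0}^{n-1}a^jq^{n-1-j}\ge q^{n-1}.$$

The integer $\Sigma$ is prime to $a$ and to $q$, so this fraction is in lowest terms. The product of the denominators of $v_{i-1}+t$ and $v_i+t$ is therefore at least $q^{n-1}$. Summing over $\lfloor n/2\rfloor$ disjoint pairs gives the bound. ∎

This lower bound concerns the bias vector written as a list of fractions. It leaves open whether an optimal strategy alone can be found in subquadratic time.
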